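# A limit on long timescales in symmetric networks with Gaussian synaptic errors, and an asymmetric network that exceeds it

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single pooled gain holds a random symmetric network at the edge of stability, where correlations decay as $t^{-1/2}$. We ask whether a better design can produce slower dynamics when every synapse carries a Gaussian error. For symmetric networks we allow arbitrary designed weights and $K$ adjustable parameters, which control the weights and inverse neuronal gains with polynomially bounded sensitivity and are set after the errors are known. With high probability, in every stable setting, all but $O(\sqrt{K\log N})$ of the $N$ timescales obey a bound that the pooled gain attains near the edge. The prefactors also agree, at equal relative error. The number of exceptions is optimal up to the logarithm. We then construct an asymmetric network with independent errors, one instantaneous divisive gain, and a designed fraction $w$ of oscillators. In the successive limits of large $N$, long waiting time and small $w$, its correlations approach a plateau as $t^{-\alpha}$, for any prescribed $0<\alpha<1$. This holds on an open set of coupling, error and noise strengths.

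## Introduction

Neural activity stays correlated for much longer than a membrane time constant, although the synapses that sustain it are imprecise [1]. The difficulty is already visible in the linear network

$$\dot x_i=-x_i+g_i\sum_{j=1}^N M_{ij}x_j+\xi_i ,\tag{1}$$

where the $g_i>0$ are gains and $\xi$ is Gaussian white noise with $\langle\xi_i(t)\xi_j(t')\rangle=2D\delta_{ij}\delta(t-t')$. Slow modes require eigenvalues close to the stability edge, and hence tuned couplings [2]. McClain et al. [3] showed that one gain, driven by the total activity, performs this tuning by itself. For $M$ in the Gaussian Orthogonal Ensemble (GOE), they found that the autocorrelation per neuron decays as

$$C(t)\approx 2D\sqrt{2/\pi t}.\tag{2}$$

They observed that other symmetric ensembles give other exponents, and left open what asymmetry does. If the weights could be set exactly, any exponent could indeed be written into the spectrum. The question is which improvements on Eq. (2) survive synaptic errors.

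Two lines of work bear on this question. The first studies a fixed symmetric matrix with added Gaussian noise. The noise bounds the density of eigenvalues [4] and regularizes the spectral edges [5,6]. Closest to our work, Mangoubi and Vishnoi showed that the eigenvalue gaps are stochastically smallest when the fixed matrix is zero [7]. These results require the matrix to be independent of the noise. They do not cover a circuit that adjusts many gains or weights in response to its own errors.

The second line studies asymmetric networks. Unstructured asymmetry leads to exponentially decaying correlations at fixed noise and activity [8–10]. Oscillatory block-GOE networks at a critical coupling have a $t^{-1/2}$ envelope [11]. For a structured matrix with independent errors, the power spectrum at a fixed stable gain is known [12], and random recurrence is known to sharpen the resonances of single units [13]. We are not aware of a network in which a gain self-organizes a power law slower than Eq. (2) in the presence of such errors.

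Here we show that, with Gaussian errors, Eq. (2) is optimal for symmetric networks and can be beaten by asymmetric ones. In a stable symmetric network, slowing an extensive number of modes beyond the GOE edge law takes at least of order $N^2/\log N$ adjustable parameters of polynomial sensitivity. In an asymmetric network with a small designed population of oscillators, one divisive gain produces any exponent in $(0,1)$, over a range of timescales that diverges as the fraction of oscillators goes to zero.

## Setup

We write $\lambda_1\ge\dots\ge\lambda_N$ for the eigenvalues of a symmetric matrix. The letter $A$ denotes positive constants that may change from line to line.

A *symmetric design* assigns to each setting $\theta\in\Theta\subset[0,1]^K$ a symmetric matrix $M_0(\theta)$ and positive gains $G(\theta)=\operatorname{diag}(g_i)$. We assume only that $H(\theta)=G(\theta)^{-1}-M_0(\theta)$ satisfies

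$$\|H(\theta)-H(\theta')\|\le cL\,\|\theta-\theta'\|_\infty \tag{3}$$

in operator norm. Here $c>0$ is the strength of the errors and $L\ge1$ is the sensitivity. The realized connectivity is

$$M=M_0(\theta)+W,\qquad W=cX/\sqrt2 ,$$

where $X$ is a GOE matrix with variances $1/N$ off the diagonal and $2/N$ on it. Thus $W$ has the normalization of Ref. [3]. The design is fixed before $W$ is drawn, but the setting $\theta$ may depend on $W$ in any way.

Let $\nu_1\ge\dots\ge\nu_N$ be the eigenvalues of $GM$, which are real. A setting is *stable* if $\nu_1\le1$, and its timescales are $\tau_k=1/(1-\nu_k)$. We measure the precision of the connectivity by

$$R=\frac{\max(\lambda_1(M),0)}{\sqrt2\,c},$$

the ratio of its top eigenvalue to the spectral edge of the errors. When all gains are equal, the modes are independent Ornstein–Uhlenbeck processes, and

$$C(t)-C(t')=\frac DN\sum_{k=1}^N\int_t^{t'}e^{-u/\tau_k}\,du .\tag{4}$$

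This is half the growth of the mean square displacement per neuron, so it remains meaningful for marginal modes. The pooled gain of Ref. [3] is the case $K=1$, $M_0=0$, $g_i=1/\lambda_1(W)$, for which $R\to1$.

Our *asymmetric network* uses the instantaneous form of divisive normalization [14] and starts from rest:

$$\dot x=-x+\frac{Mx}{1+\|x\|^2}+\xi,\qquad M=bB+cZ,\qquad x(0)=0 .\tag{5}$$

The entries of $Z$ are independent centered Gaussians of variance $1/N$. The noise is $D=T/N$ with $T$ fixed, the scaling used in the simulations of Ref. [3].

To define $B$, fix $\alpha,w\in(0,1)$ and put

$$\beta=1-\alpha,\qquad h(\omega)=\max(1-|\omega|^\beta,0),\qquad \bar h=\int h .$$

The matrix $B$ has $n=\lfloor wN/2\rfloor$ diagonal blocks $\begin{pmatrix}1&-\omega_j\\ \omega_j&1\end{pmatrix}$ and is zero elsewhere. The frequency $\omega_j$ is the $j/n$ quantile of the density $2h/\bar h$ on $[0,1]$. Note that $B$ does not depend on $b$, $c$, $T$ or $Z$.

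## Results

We begin with the limit on symmetric networks.

**Theorem 1.** *For each $\kappa\in(0,1)$ there is a constant $A_\kappa$ with the following property. Take any symmetric design satisfying (3), with $N\ge2$ and $K\ge1$, and let $k_0=A_\kappa\sqrt{K\log(NL)}$. With probability at least $1-1/N$, every stable setting satisfies*

$$\tau_k\le 1+2(1+\kappa)R\left(\frac{2N}{3\pi k}\right)^{2/3}\qquad\text{for all }k_0\le k\le N .\tag{6}$$

*On the same event, every stable setting with equal gains satisfies, for $0<t<t'$,*

$$\frac{C(t)-C(t')}{2D}\le(1+\kappa)^3R^{3/2}\sqrt{\frac2{\pi t}}+\frac{e^{-\kappa t/2}}{\kappa}+\frac{k_0t'}{2N}.\tag{7}$$

If $K\log(NL)=o(N^2)$, the last term vanishes as $N\to\infty$ at fixed times. At $R=1$ the leading term is then Eq. (2), up to a factor arbitrarily close to 1.

The proof compares two exponents. Crowding $k$ eigenvalues at the edge has probability $e^{-k^2/A}$ for any design, whereas $K$ parameters supply only $e^{AK\log(NL)}$ distinguishable attempts. A similar comparison, for a macroscopic number of eigenvalues, has been used for spin glass Hessians [15]. We need it at all scales near the edge, and with the exact constant.

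The first step removes the design. It is the comparison of Ref. [7], whose short proof we include.

**Lemma 1.** *For any deterministic symmetric $H$, the gap $\lambda_1(H+X)-\lambda_k(H+X)$ stochastically dominates $\lambda_1(X)-\lambda_k(X)$.*

*Proof.* The spectrum of $H+X$ has the law at time 1 of Dyson Brownian motion,

$$d\lambda_i=\sqrt{2/N}\,d\mathcal B_i+\frac1N\sum_{j\ne i}\frac{dt}{\lambda_i-\lambda_j},$$

started from the spectrum of $H$. For distinct initial points, this equation has a unique strong solution and the points never collide [16, Sec. 4.3].

Drive two solutions with the same Brownian motions, starting from $\lambda_i=\lambda_i(H)-i\delta$ and $\lambda_i'=-i\delta$ with $\delta>0$. Their difference $u=\lambda-\lambda'$ obeys

$$\dot u_i=\sum_{j\ne i}J_{ij}(u_j-u_i),\qquad J_{ij}=\frac1{N(\lambda_i-\lambda_j)(\lambda_i'-\lambda_j')}.$$

The increments $v_i=u_i-u_{i+1}$ therefore solve a linear system. The coefficient of $v_l$ in $\dot v_i$ is $\sum_{j\le l}(J_{ij}-J_{i+1,j})$ for $l<i$, and $\sum_{j>l}(J_{i+1,j}-J_{ij})$ for $l>i$. Both are nonnegative, so the initial inequalities $v_i\ge0$ persist. Summing over $i<k$ and letting $\delta\to0$ proves the claim. ∎

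The second step is a local law with Gaussian tails. Let $m_N(z)=N^{-1}\sum_j(\lambda_j(X)-z)^{-1}$, and let $m(z)$ be the Stieltjes transform of the semicircle density $\rho(\lambda)=\sqrt{(4-\lambda^2)_+}/2\pi$. We follow the loop equation argument of Bourgade, Mody and Pain [17]. Keeping only imaginary parts gives a bound that also holds outside the spectrum, where we need it.

**Lemma 2.** *For every $z$ with $\eta=\operatorname{Im}z>0$ and every integer $n\ge1$,*

$$\|\operatorname{Im}m_N(z)-\operatorname{Im}m(z)\|_{L^{2n}}\le 40\,\zeta,\qquad \zeta=\frac{\sqrt n}{N\eta}.$$

*Proof.* Put $P=m_N^2+zm_N+1$ and $\Psi=P^{n-1}\bar P^{\,n}$. Integration by parts against the eigenvalue density, which is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-N\sum_j\lambda_j^2/4}$, gives

$$\mathbb E[P\Psi]=-\frac1N\mathbb E[m_N'\Psi]+\frac2{N^2}\,\mathbb E\sum_j\frac{\partial_{\lambda_j}\Psi}{\lambda_j-z}.$$

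Let $U=|2m_N+z|$. Then

$$\frac1N\sum_j\frac1{|\lambda_j-z|^{2}}=\frac{\operatorname{Im}m_N}{\eta}\le \frac U{2\eta},\qquad |\partial_{\lambda_j}\Psi|\le \frac{2n\,U|P|^{2n-2}}{N|\lambda_j-z|^{2}}.$$

Consequently

$$\mathbb E|P|^{2n}\le\tfrac12\zeta\,\mathbb E\big[U|P|^{2n-1}\big]+2\zeta^2\,\mathbb E\big[U^2|P|^{2n-2}\big].$$

With all norms taken in $L^{2n}$, Hölder's inequality yields $\|P\|\le2\zeta\|U\|$. Set $\Delta=|z^2-4|^{1/2}$. The identity $(2m_N+z)^2=4P+z^2-4$ gives $\|U\|\le2\|P\|^{1/2}+\Delta$, and hence

$$\|P\|\le16\zeta^2+4\zeta\Delta .$$

Now factor $P=(m_N-m)(m_N-\tilde m)$, where $\tilde m=-z-m$ and $|m-\tilde m|=\Delta$. Both factors have modulus at least $|\operatorname{Im}m_N-\operatorname{Im}m|$, because $\operatorname{Im}(m_N-\tilde m)=\operatorname{Im}m_N+\operatorname{Im}m+\eta$. The smaller modulus is at most $|P|^{1/2}$ and at most $2|P|/\Delta$. Use the first bound when $\Delta\le\zeta$ and the second otherwise. ∎

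Together these lemmas bound the probability of crowding at the edge. Let $d_k=(3\pi k/2N)^{2/3}$.

**Lemma 3.** *For each $\kappa\in(0,1/4)$ there is a constant $A$ such that, for all $1\le k\le N$ and all deterministic symmetric $H$,*

$$\mathbb P\big(\lambda_1(H+X)-\lambda_k(H+X)<(1-3\kappa)d_k\big)\le AN^2e^{-k^2/A}.$$

*Proof.* By Lemma 1 we may take $H=0$. Write $d=d_k$, so that $1/N\le d<3$. For $E\ge2$ define

$$I_E(f)=N\int f\Big(\frac{E-\lambda}d\Big)\rho(\lambda)\,d\lambda,\qquad \Delta_E(f)=\sum_jf\Big(\frac{E-\lambda_j}d\Big)-I_E(f).$$

Since $\rho(\lambda)\le\sqrt{(E-\lambda)_+}/\pi$, every $f\ge0$ satisfies

$$I_E(f)\le\frac{3k}2\int_0^\infty f(x)\sqrt x\,dx .\tag{8}$$

We first show that, for fixed continuous $f$ of compact support and fixed $a>0$,

$$\mathbb P\big(|\Delta_E(f)|\ge10ak\big)\le Ae^{-k^2/A},\tag{9}$$

uniformly in $E$, $k$ and $N$. For the Poisson kernel $p_z(x)=\operatorname{Im}(x-z)^{-1}$, Lemma 2 at the point $E-d\bar z$ gives $\|\Delta_E(p_z)\|_{L^{2n}}\le40\sqrt n/\operatorname{Im}z$. Thus $\Delta_E(p_z)$ has Gaussian tails on a scale that depends only on $z$.

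On the circle $\mathbb R\cup\{\infty\}$, the functions $(1+x^2)p_z(x)$ are the Poisson kernels of the disc, whose span is dense in the continuous functions. Hence some finite combination $p$ of the $p_z$ satisfies $|f-p|\le ap_i$, where $p_i=1/(1+x^2)$. Equation (8) gives $I_E(p_i)\le4k$, so

$$|\Delta_E(f)|\le|\Delta_E(p)|+a|\Delta_E(p_i)|+8ak .$$

This proves (9). We now distinguish three positions of the top eigenvalue.

Suppose first that $\lambda_1<2-\kappa d$. Fix a nonzero continuous $f\ge0$ supported in $[0,\kappa]$. Then $\Delta_2(f)=-I_2(f)$. Since $\rho(2-x)\ge\sqrt x/2\pi$ for $0\le x\le3$, the quantity $I_2(f)$ is at least a fixed positive multiple of $k$. By (9), this case has probability at most $Ae^{-k^2/A}$.

Suppose next that $\lambda_1>N$. The variable $\frac N2\operatorname{Tr}X^2$ is chi-square with $N(N+1)/2$ degrees of freedom. This case therefore has probability at most $2^{N(N+1)/4}e^{-N^3/8}\le Ae^{-N^2}$.

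In the remaining case, $\lambda_1\in[E-\kappa d,E]$ for one of at most $AN^2$ points $E=2+j\kappa d$ with $j\ge0$. If $\lambda_1-\lambda_k<(1-3\kappa)d$, then $[E-(1-2\kappa)d,E]$ contains $k$ eigenvalues. Fix a continuous $0\le f\le1$ that equals 1 on $[0,1-2\kappa]$ and is supported in $[-1,1-\kappa]$. By (8), $I_E(f)\le(1-\kappa)k$, so $\Delta_E(f)\ge\kappa k$. Equation (9) and a union bound over $E$ finish the proof. ∎

*Proof of Theorem 1.* Let $\gamma_1\le\dots\le\gamma_N$ be the eigenvalues of $G^{-1}-M=H(\theta)-W$, and put $\kappa'=\kappa/8$. Divide $[0,1]^K$ into $\lceil3LN/\kappa'\rceil^K$ equal cubes, and choose one setting in each cube that meets $\Theta$. Apply Lemma 3, with $\kappa'$, to each chosen setting and each $k\ge k_0$. The total failure probability is at most

$$\lceil3LN/\kappa'\rceil^K AN^3e^{-k_0^2/A},$$

which is below $1/N$ when $A_\kappa$ is large enough. By (3) and Weyl's inequality, $\gamma_k-\gamma_1$ varies within a cube by at most $\kappa'cd_k/\sqrt2$. Outside the failure event we therefore have

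$$\gamma_k-\gamma_1\ge(1-4\kappa')\frac{c\,d_k}{\sqrt2}\ge\frac{c\,d_k}{\sqrt2(1+\kappa)}\tag{10}$$

for all $\theta\in\Theta$ and all $k\ge k_0$.

Consider a stable setting, so that $\gamma_1\ge0$. If $\nu_k\le0$, then $\tau_k\le1$ and (6) holds. Otherwise the min-max principle for $G^{1/2}MG^{1/2}$ gives a $k$-dimensional space on which $v^\top Mv\ge\nu_k\,v^\top G^{-1}v$. On this space

$$v^\top(G^{-1}-M)v\le(\nu_k^{-1}-1)\,v^\top Mv\le(\nu_k^{-1}-1)\lambda_1(M)\|v\|^2 .$$

Hence $\gamma_k\le(\nu_k^{-1}-1)\sqrt2\,cR$, whatever the individual gains are. Combining this with (10) and $\tau_k-1=\nu_k/(1-\nu_k)$ proves (6).

For (7), split the sum in (4) into three parts. The modes with $k<k_0$ give the last term. The modes with $\tau_k\le1+1/\kappa$ decay at rate at least $\kappa/2$ and give the middle term. All other modes satisfy $\tau_k\le(1+\kappa)(\tau_k-1)\le2(1+\kappa)^2R/d_k$. Their contribution to $N^{-1}\sum_ke^{-u/\tau_k}$ is at most

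$$\int_0^\infty\exp\left[-\frac{u\,(3\pi x/2)^{2/3}}{2(1+\kappa)^2R}\right]dx=(1+\kappa)^3R^{3/2}\sqrt{2/\pi}\;u^{-3/2}.$$

Integrating over $u>t$ gives the first term. ∎

Both the constant in (6) and the power of $K$ in $k_0$ are optimal. For the constant, fix $R>0$ and take $M_0=\sqrt2c(R-1)I$ with the pooled gain $1/\lambda_1(M)$. Then $\tau_k=\lambda_1(M)/[\lambda_1(W)-\lambda_k(W)]$. By the rigidity of the GOE spectrum [17], this is asymptotic to $2R/d_k$ for $\log N\ll k\ll N$.

For the power of $K$, we use the parameter count of von Neumann and Wigner [18]. Fix $c<1/\sqrt2$, so that $\|W\|$ stays a fixed distance below 1 with high probability. Take $G=I$, and let $M_0$ consist of one adjustable $n\times n$ block, so that $K=n(n+1)/2$. For $0<\delta<1$, set this block to

$$(1-\delta)I-W_{11}-W_{12}(I-W_{22})^{-1}W_{21}.$$

Its entries are bounded, so (3) holds with $L=O(N)$. The Schur complement of $I-M$ is $\delta I$, so the network is stable and $R\le1/(\sqrt2c)$. On the vectors $v=(u,(I-W_{22})^{-1}W_{21}u)$ we have $v^\top(I-M)v=\delta\|u\|^2\le\delta\|v\|^2$. Thus $n\approx\sqrt{2K}$ timescales are at least $1/\delta$, with $\delta$ as small as we wish.

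We now turn to the asymmetric network (5). Put $\epsilon=c/b$ and define

$$Q(\omega)=(1-\epsilon^2)\min(|\omega|^\beta,1)+\frac{\epsilon^2\omega^2}{1+\omega^2},\qquad S=\frac{1-Q}{\epsilon^2Q},\qquad T_c=\frac{\pi(b-1)}{\int_{\mathbb R}S}.$$

For $0<\epsilon<1$ the function $S$ is integrable, because $\beta<1$.

**Theorem 2.** *Let $0<\alpha<1$, $b>1$, $0<c<b$ and $T>0$. For every $w\in(0,1)$ and $t\ge0$, the solution of (5) has a limit*

$$\mathcal C_w(t)=\lim_{t_0\to\infty}\lim_{N\to\infty}x(t_0)\cdot x(t_0+t)=\frac T\pi\int\mathcal S_w(\omega)e^{i\omega t}d\omega ,$$

*where the inner limit is in probability and the spectrum $\mathcal S_w$ is bounded. If $T<T_c$, then as $w\to0$ the ratio $\mathcal S_w/S$ tends to 1 uniformly on $w\ll|\omega|\le1$. Moreover, $\mathcal C_w$ converges pointwise to a function $\mathcal C$ that satisfies, as $t\to\infty$,*

$$\mathcal C(t)=(b-1)\Big(1-\frac T{T_c}\Big)+\frac{2T\,\Gamma(\alpha)\cos(\pi\alpha/2)}{\pi\epsilon^2(1-\epsilon^2)}\,t^{-\alpha}+O(t^{-1}).\tag{11}$$

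Here $\mathcal C/T$ corresponds to $C/D$. For $\alpha<1/2$, the difference $\mathcal C(t)-\mathcal C(2t)$ eventually exceeds every multiple of $t^{-1/2}$, although $\|M\|/c$ is bounded and there is only one gain. No bound of the form (7) can therefore hold for asymmetric networks.

*Proof.* We first compute the propagator, then solve the nonlinear dynamics, and finally let $w\to0$.

*The propagator.* Let $\hat M=B+\epsilon Z$. We work on the event $\|Z\|\le3$, whose probability tends to 1. Expand $e^{u\hat M}$ and $e^{v\hat M^\top}$ in Dyson series in $\epsilon$. Each term of the normalized trace of their product contains a string of factors $Z$ followed by a string of factors $Z^\top$.

As $N\to\infty$, the fluctuations of such a trace vanish, and only non-crossing Wick pairings of a $Z$ with a $Z^\top$ contribute to its mean [19]. Here the only such pairing is the nested one, which requires strings of equal length. Hence, in probability and locally uniformly in $u,v\ge0$,

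$$\frac1N\operatorname{Tr}e^{u\hat M}e^{v\hat M^\top}\to\Phi(u,v)=\sum_{n\ge0}\epsilon^{2n}\Phi_0^{*(n+1)}(u,v).\tag{12}$$

The star denotes convolution in both variables, and

$$\Phi_0(u,v)=1-w+\frac w{\bar h}\,e^{u+v}\int h(\omega)e^{i\omega(u-v)}d\omega$$

is the corresponding limit for $B$. Each term of (12) is a limit of Gram kernels, so it is positive semidefinite.

For real $z=1+y>1$, the double Laplace transform of $\Phi_0$ at $(z+i\omega,z-i\omega)$ is

$$F_z(\omega)=\frac{1-w}{z^2+\omega^2}+\frac w{\bar h}\int\frac{h(\omega')\,d\omega'}{y^2+(\omega-\omega')^2}.$$

This function is smooth and even in $\omega$, and strictly decreasing in $z$. It is maximal at $\omega=0$, since the integral is a convolution of two even unimodal functions. As $z$ increases from 1, $F_z(0)$ falls from $\infty$ to 0. There is thus a unique $z_0>1$ with $\epsilon^2F_{z_0}(0)=1$.

For $z>z_0$ put $Q_z=1-\epsilon^2F_z$ and $S_z=F_z/Q_z$. The $n$th term of (12) has transform $\epsilon^{2n}F_z^{n+1}$. Inverting each term and summing gives, for $t\ge0$,

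$$\int_0^\infty e^{-z(2u+t)}\Phi(u+t,u)\,du=\frac1{2\pi}\int S_z(\omega)e^{i\omega t}d\omega .\tag{13}$$

The summation is justified by monotone convergence at $t=0$, and then by the Cauchy–Schwarz inequality for $t>0$. Equation (13) recovers the power spectrum of Ref. [12].

Let $V(z)$ be the value of (13) at $t=0$. It is continuous and strictly decreasing, and tends to 0 as $z\to\infty$. It diverges as $z\downarrow z_0$, because $Q_{z_0}(\omega)=O(\omega^2)$. Consequently there is a unique $z>z_0$ with

$$\frac1z+2TV(z)=b .\tag{14}$$

From now on $z$ denotes this solution.

*The dynamics.* As in the spherical spin glass [20,21], the self-consistency condition can be made linear. Here this also requires a change of clock. Put $\phi(s)=\Phi(s,s)$, and let $\psi>0$ be the continuous solution of

$$\psi(s)=\frac2b+\frac2b\int_0^s\big[1+T\phi(s-s')\big]\psi(s')\,ds' .\tag{15}$$

Let $Y(s)=1+\int_0^s\psi$. Define the clock $s(t)$ by $Y(s(t))=e^{2t}$, and let $r(t)=Te^{-2t}(\phi*\psi)(s(t))$. Equation (15) says that $\psi=2Y(1+r)/b$. It follows that

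$$\dot s=\frac b{1+r},\qquad r(t)=2T\int_0^te^{-2(t-u)}\phi\big(s(t)-s(u)\big)\,du .\tag{16}$$

Let $\tilde x$ solve (5) with $\|x\|^2$ replaced by $r(t)$, so that

$$\tilde x(t)=\int_0^te^{-(t-u)}e^{(s(t)-s(u))\hat M}\xi(u)\,du .$$

Given $Z$, this process is Gaussian, with covariance of norm $O(1/N)$ on bounded time intervals. Its inner products therefore have conditional variance $O(1/N)$, and (12) gives the limits of their means. With $s_0=s(t_0)$ and $\sigma=s(t_0+t)-s_0$, we obtain

$$\tilde x(t_0)\cdot\tilde x(t_0+t)\to Te^{-t}\int_0^{s_0}\Phi(u+\sigma,u)\,\frac{\psi(s_0-u)}{Y(s_0)}\,du .\tag{17}$$

In particular, $\int_0^t\big|\|\tilde x\|^2-r\big|\,du\to0$ in probability. The map $x\mapsto x/(1+\|x\|^2)$ is 1-Lipschitz and bounded by 1, so

$$\|x(t)-\tilde x(t)\|\le A\int_0^t\Big(\|x-\tilde x\|+\big|\|\tilde x\|^2-r\big|\Big)du .$$

By Grönwall's inequality, (17) also holds for $x$.

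Next multiply (15) by $e^{-2zs}$. By (14) the kernel becomes a probability density, and its mean is finite because $z>z_0$. The forcing term becomes $2e^{-2zs}/b$, which is decreasing and integrable. Under these conditions the key renewal theorem [22, Sec. XI.1] states that the solution tends to the integral of the forcing divided by the mean of the kernel.

Thus $e^{-2zs}\psi(s)$ has a finite positive limit. As $t_0\to\infty$ we get $1+r\to bz$ and $\sigma\to t/z$. We also get $\psi(s_0-u)/Y(s_0)\to2ze^{-2zu}$, and this ratio is bounded by $Ae^{-2zu}$. Since $|\Phi(u+\sigma,u)|\le e^{A\sigma}\phi(u)$, dominated convergence and (13) give

$$\mathcal C_w(t)=\frac{zT}\pi\int S_z(\omega)e^{i\omega t/z}d\omega .\tag{18}$$

This proves the first assertion, with $\mathcal S_w(\omega)=z^2S_z(z\omega)$.

*The limit $w\to0$.* Let $V_*=\int S/2\pi$. For $T<T_c$, Eq. (14) implies

$$V(z)\ge\frac{b-1}{2T}=\frac{T_c}T\,V_*>V_* .\tag{19}$$

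This forces $y=z-1\to0$. Indeed, for each fixed $\delta>0$,

$$\lim_{w\to0}V(1+\delta)=\frac1{2\pi}\int\frac{d\omega}{(1+\delta)^2-\epsilon^2+\omega^2}\le V_* ,$$

where we used $S\ge1/(1-\epsilon^2+\omega^2)$.

Let $h_y$ be the convolution of $h$ with the Cauchy density of width $y$. Then $h_y\to h$ in $L^1$. Since $h$ is Hölder continuous with exponent $\beta<1$, we also have $\|h_y-h\|_\infty=O(y^\beta)$. In this notation,

$$Q_z=1-\frac{\epsilon^2(1-w)}{z^2+\omega^2}-\vartheta h_y,\qquad\vartheta=\frac{\pi\epsilon^2w}{\bar h\,y}.$$

The inequality $Q_z(0)>0$ keeps $\vartheta$ bounded. With $\chi=y^\beta+w$, it follows that

$$Q_z=Q+(1-\epsilon^2-\vartheta)h+O(\chi)\tag{20}$$

uniformly in $\omega$. Evaluating at $\omega=0$ gives $1-\epsilon^2-\vartheta\ge-A\chi$.

Suppose that $1-\epsilon^2-\vartheta\ge A'\chi$ along a sequence $w\to0$, for a sufficiently large constant $A'$. On $|\omega|\le1/2$, Eq. (20) then gives $Q_z\ge Q$, and hence $S_z\le S$. On $|\omega|>1/2$, the function $Q$ is bounded away from zero, $Q_z\ge Q-o(1)$, and $1-Q_z\le1-Q+|h_y-h|$. Together these bounds give $\limsup V(z)\le V_*$, contradicting (19). We conclude that

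$$\vartheta=1-\epsilon^2+O(\chi).\tag{21}$$

In particular $y$ is of order $w$, and $Q_z=Q+O(w^\beta)$. On $|\omega|\le1$ we also have $Q(z\omega)=Q(\omega)+O(w^\beta)$, $Q\ge(1-\epsilon^2)|\omega|^\beta$ and $1-Q\ge\epsilon^2/2$. This proves the claim about $\mathcal S_w/S$.

It also follows that $S_z\to S$ in $L^1$ outside every neighborhood of zero. By (14), the spectral measure in (18) has total mass $bz-1\to b-1$. The density $TS/\pi$ accounts for mass $(b-1)T/T_c$, and the rest must concentrate at zero. Therefore

$$\mathcal C(t)=(b-1)\Big(1-\frac T{T_c}\Big)+\frac{2T}\pi\int_0^\infty S(\omega)\cos\omega t\,d\omega .$$

Finally, consider $S(\omega)-\omega^{-\beta}/[\epsilon^2(1-\epsilon^2)]$. On $(0,1]$ it equals a constant plus $\omega^{2-2\beta}$ times a function in $C^1[0,1]$. On $[1,\infty)$ it is a difference of monotone functions tending to zero. It thus has bounded variation, and its cosine transform is $O(1/t)$. The identity $\int_0^\infty\omega^{\alpha-1}\cos\omega t\,d\omega=\Gamma(\alpha)\cos(\pi\alpha/2)\,t^{-\alpha}$ now gives (11). ∎

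Equation (21) explains the construction. The gain sets the small damping $y$ of the oscillators, and with it the strength $\vartheta$ of the loop that runs from the oscillators through the synaptic errors and back. Normalization brings the total loop gain to 1 at zero frequency. The errors then turn the bounded cusp of $h$ into a divergent spectrum.

## Discussion

Theorem 1 gives a precise sense in which the mechanism of Ref. [3] is optimal. Give every neuron its own gain, bounded below by an inverse power of $N$, and choose these gains with full knowledge of the GOE connectivity. For $\sqrt{N\log N}\ll k\ll N$, the timescale $\tau_k$ is still no longer, to leading order, than with one pooled gain. The same bound holds simultaneously at all stable fixed points of $\dot x=-x+M\varphi(x)$ whose slopes $\varphi'(x_i)$ obey that lower bound, since the slopes act as gains.

The theorem concerns the effective recurrent matrix at the setting that has been reached. It does not cover fast feedback that reshapes the Jacobian, or gates that also multiply the leak [23]. It places no restriction on plasticity of all the weights [24], where $K$ is of order $N^2$. We have not determined whether the logarithm in $k_0$ is necessary, or whether the errors must be Gaussian.

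Theorem 2 shows that asymmetry can change the exponent, and can do so throughout a phase. The parameters $b$, $c$ and $T$ need only satisfy inequalities, and the errors may exceed the designed weights in operator norm. The construction does require structure: the oscillators share one self-coupling, and their frequency density has a prescribed cusp. We have proved robustness to independent Gaussian errors only, and we have not proved the analogous convergence for the gain unit with finite response time used in Ref. [3]. At fixed $w$ the scale-free range is finite, and the plateau in (11) is the limit of a narrow spectral peak.

The two results suggest an experimental test. In a linear network with imprecise symmetric synapses and a common gain, correlations can exceed the GOE law at the same precision only if nearly as many parameters are tuned as there are synapses. Within this class of models, a slower measured decay points either to tuning on that scale or to asymmetric interactions.
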